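# Tight Limits of Non-adaptive Feature Splitting for Privacy-preserving Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to transfer knowledge privately is to train on blocks of features at the source and stack the resulting models at the target. We determine how accurate this can be when the source has unlimited data. Feature vectors have norm at most 1, and the comparator has norm at most $B$. There are $K$ possibly overlapping blocks of at most $s$ features, chosen in advance from the features' second moments. The source reveals the exact labeled distribution of each block.

For the logistic loss, with $B\ge80$ and $2\le K\le e^{\min\{s,B\}}$, the minimax excess risk is $\Theta(\min\{1,B^2/(s\log K)\})$. For the absolute loss, with $2\le K\le e^s$, it is $\Theta(B/\sqrt{s\log K})$. In these ranges, $K$ blocks are therefore worth one block of about $s\log K$ features. The lower bounds allow nonlinear predictors. They persist when the target uses $n_t$ complete records under $\epsilon_t$-differential privacy, provided $n_t\min\{1,\epsilon_t\}=O(s\log K)$. The upper bounds are information-theoretic, and are attained under any positive source privacy budget in the large-sample limit.

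## 1 Introduction

Suppose a large hospital wants to help a small one build a predictor without exposing its patients. Guo et al. (2018) suggest cutting the features into $K$ blocks. The large hospital releases a private logistic model for each block, and the small hospital adapts these models and stacks them. Smaller blocks need less noise, and feature importance can guide the split.

Their learning guarantee compares each block model with a reference model on the same block. They leave the guarantee for the stacked predictor open, and observe that accuracy falls when the blocks become too small. One might hope to repair this with better learners, a better aggregator, or many overlapping blocks. We allow all three changes and find how much they can achieve. Our contributions are as follows.

- We prove that the excess logistic risk cannot be below order $\min\{1,B^2/(s\log K+N)\}$, where $N=n_t\min\{1,\epsilon_t\}$. This holds for non-adaptive blocks when $B\ge80$ and $2\le K\le e^{\min\{s,B\}}$. For the absolute loss and $2\le K\le e^s$, the bound is $B/\sqrt{s\log K+N}$.
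- We construct overlapping blocks that match both bounds up to absolute constants when $N=O(s\log K)$. The logarithmic gain is therefore real, and nothing more can be gained.
- We give examples with a small target on which a random partition, or a partition sorted by variance, has constant error however large the blocks are. We also prove a lower bound for adaptive blocks when the source is finite and each record is read through one block.

Section 2 gives the model and earlier work. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. Proofs are in the Appendix.

**Notation.** Records $(\mathbf x,y)\sim P$ have $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|_2\le1$. The logistic loss is $\phi(t,y)=\log(1+e^{-yt})$ with $y=\pm1$. The absolute loss is $\phi(t,y)=|t-y|$ with $|y|\le B$. We write $L_P(h)=\mathbb E\,\phi(h(\mathbf x),y)$ and identify $\mathbf w$ with the predictor $\mathbf x\mapsto\mathbf w^\top\mathbf x$. The excess risk of $h$ is $L_P(h)-\min_{\|\mathbf w\|_2\le B}L_P(\mathbf w)$. The importance of feature $j$ is $q_j=\mathbb E x_j^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

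## 2 Related Works

**1. Differential Privacy.** An algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any event by a factor of at most $e^\epsilon$ (Dwork et al. 2006). Its outputs on neighboring datasets are then within total variation $\min\{1,\epsilon\}$. We combine this fact with a coupling, as in the private Assouad method (Acharya, Sun, and Zhang 2021).

**2. Feature Splitting and Stacking.** With fixed positive regularization, each source model of Guo et al. (2018) converges, as the source grows, to a function of the labeled distribution of its own block. We give the target that whole distribution.

**Definition 1.** *A $(K,s)$-scheme has three steps.*

1. *Given $d$ and $(q_j)$, it chooses at most $K$ blocks $S_k\subseteq[d]$ of size at most $s$, possibly at random.*
2. *It receives the exact law of $(\mathbf x_{S_k},y)$ under $P$ for every $k$.*
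3. *It receives $n_t$ complete i.i.d. records from $P$ and outputs any measurable predictor. This step is $\epsilon_t$-differentially private in these records, where $\epsilon_t=\infty$ is allowed.*

*Put $N=n_t\min\{1,\epsilon_t\}$. Let $\mathcal R_{\log}$ and $\mathcal R_{\rm abs}$ be the minimax expected excess risks of such schemes for the two losses, with the worst case taken over $d$ and $P$.*

The model is favorable to transfer, since the domains coincide and the source pays nothing for privacy. It excludes protocols that link source records across blocks.

**3. Learning with Limited Attributes.** Learning from a few attributes per record goes back to Ben-David and Dichterman (1998). Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) and Hazan and Koren (2012) studied it for linear prediction. The closest earlier work is by Bullins, Hazan, and Koren (2016), who proved limits on the attainable precision for the absolute, squared and hinge losses. Choudhury et al. (2026) study logistic regression with missing covariates.

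Precision limits describe what remains hidden when all small sets of attributes can be inspected. Our question is how the error depends on the *number* of sets inspected. We know of no earlier tight bound in that parameter.

**4. Polynomial Approximation.** We use the duality between polynomial degree and indistinguishable marginals (Bogdanov et al. 2016). Dagan and Feldman (2020) used moment matching against large-margin learners. Logarithmic gains from polynomial approximation are familiar in functional estimation (Cai and Low 2011; Wu and Yang 2016). We need the following case of Theorem 1.1 of Nayak and Wu (1999).

**Proposition 1** (Nayak and Wu 1999). *Suppose a real polynomial maps $\{0,1\}^n$ into $[0,1]$. Suppose it is at least $2/3$ on inputs of weight $\ell$ and at most $1/3$ on inputs of weight $\ell'$, where $|\ell-\ell'|=1$. Then its degree is at least $c\sqrt{\min\{\ell(n-\ell),\ell'(n-\ell')\}}$.*

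## 3 The Proposed Approach

Section 3.1 analyzes one sampled block. Section 3.2 shows how small blocks can certify the risk of a model that uses many more features. Section 3.3 turns this into a scheme.

### 3.1 First Attempt: One Sampled Block

Let $p_j=q_j/\sum_iq_i$, discarding features with $q_j=0$. If none remain, the problem is trivial. A *chunk* $I$ is a list of $\ell$ independent draws from $p$. For $\|\mathbf w^*\|_2\le B$, put
$$\mathbf w_I=\frac1\ell\sum_{j\in I}\frac{w_j^*}{p_j}\mathbf e_j .$$
This is Maurey's sampling argument (Pisier 1981). Since $\sum_jq_j\le1$,
$$\mathbb E_I[\mathbf w_I^\top\mathbf x]=\mathbf w^{*\top}\mathbf x,\qquad
\mathbb E_{\mathbf x}\operatorname{Var}_I(\mathbf w_I^\top\mathbf x)\le\frac1\ell\sum_j\frac{(w_j^*)^2q_j}{p_j}\le\frac{B^2}{\ell}.\tag{1}$$
Also $\|\mathbf w_I\|_2\le R:=B/\min_jp_j$.

Take $\ell=s$ and minimize the risk over models of norm at most $R$ supported on the chunk. The logistic loss has second derivative at most $1/4$, so (1) gives expected excess risk at most $B^2/(8s)$. For a 1-Lipschitz loss it gives $B/\sqrt s$.

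Averaging many chunks would reduce the variance in (1), but two problems arise.

(A) No block reveals the risk of the averaged model.

(B) Chunk predictions may be heavy-tailed, with a spread that varies between records. A polynomial approximation on a fixed interval does not control the resulting error.

### 3.2 Building Block: Certifying the Risk of an Average

The next result addresses both problems. Its construction was suggested by the quantum mean estimator of Kothari and O'Donnell (2023) and by the transducers of Belovs, Jeffery, and Yolcu (2024). The proof is classical and uses neither result.

**Proposition 2.** *There is an absolute constant $C_0\ge2$ with the following property. For every integer $r\ge1$ and $M=r^2$, there is a family $\mathcal A_r$ of at most $C_0^r$ subsets of $[M]$. It contains all singletons, and its members have size at most $13r$. There are also continuous functions $F_A$ such that, for all $\mathbf v\in\mathbb R^M$,*
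$$\Big|e^{ir\bar v}-\sum_{A\in\mathcal A_r}F_A(\mathbf v_A)\Big|\le C\min\{1,m_2\},$$
*where $\bar v=\frac1M\sum_av_a$ and $m_2=\frac1M\sum_av_a^2$.*

There is no restriction on the size of the $v_a$. Fourier integration turns this into a statement about risks.

**Proposition 3.** *Let $U_0,\dots,U_M$ be bounded random variables, and put*
$$\bar U=\frac1M\sum_{a=1}^MU_a,\qquad W=\frac1M\sum_{a=1}^M(U_a-U_0)^2.$$
*Suppose two distributions give the same law to $(y,U_0,(U_a)_{a\in A})$ for every $A\in\mathcal A_r$. Then they have the same $\mathbb EW$, and their values of $\mathbb E\phi(\bar U,y)$ differ by at most*
$$\operatorname{pen}=\begin{cases}C_1\,\mathbb EW/r^2&\text{for the logistic loss},\\ C_1\sqrt{\mathbb EW}/r&\text{for any loss convex and 1-Lipschitz in }t,\end{cases}\tag{2}$$
*where $C_1$ is an absolute constant.*

Thus the risk of an average is nearly determined whenever the chunks agree with one another. Their disagreement can itself be read from the blocks. Penalizing it is a form of co-regularization (Sindhwani, Niyogi, and Belkin 2005).

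### 3.3 Proposed Overlapping Scheme

**Algorithm 1** Overlapping feature splitting.

**Require:** $K$, $s$, $B$ and the importances $(q_j)$.

1. Set $r=\min\{\lfloor\log K/\log C_0\rfloor,\lfloor(s-1)/13\rfloor\}$. If $r=0$, use Section 3.1.
2. Set $M=r^2$ and $\ell=\lfloor s/(13r+1)\rfloor$. Draw independent chunks $I_0,\dots,I_M$ of length $\ell$.
3. For each $A\in\mathcal A_r$, form the block $I_0\cup\bigcup_{a\in A}I_a$.
4. Choose any distribution $Q$ on the record space that has the reported block laws.
5. Over vectors $\mathbf w_0,\dots,\mathbf w_M$ with $\mathbf w_a$ supported on $I_a$ and $\|\mathbf w_a\|_2\le R$, minimize $L_Q(\bar{\mathbf w})+\operatorname{pen}$. Here $U_a=\mathbf w_a^\top\mathbf x$ and $\bar{\mathbf w}=\frac1M\sum_{a\ge1}\mathbf w_a$.
6. **Return** $\bar{\mathbf w}$.

**Algorithm Analysis.** The algorithm uses no target records and returns a linear model.

**Theorem 4.** *Let $B>0$ and $2\le K\le e^s$. Algorithm 1 is a $(K,s)$-scheme. Its expected excess risk is at most $CB^2/(s\log K)$ for the logistic loss. It is at most $CB/\sqrt{s\log K}$ for every loss that is convex and 1-Lipschitz in the prediction.*

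The exact block laws can be replaced by private estimates.

**Proposition 5.** *Fix $d$, $P$ and $\epsilon_s>0$, and treat the importances as public. For the logistic and absolute losses, Algorithm 1 has a version that uses $n_s$ source records and is $\epsilon_s$-differentially private in them. The limit superior of its expected excess risk, as $n_s\to\infty$, obeys the bounds of Theorem 4.*

We claim neither a rate in $n_s$ nor computational efficiency.

## 4 Lower Bounds

The idea is to hide bits in the interactions within random groups of about $\log K$ features. A block learns nothing about these bits unless it contains a constant fraction of the group. Once there are sufficiently many groups, of order $s/\log K$, any given group is likely to escape all $K$ blocks.

### 4.1 Data Description

Fix $\eta=10^{-3}$. For an integer $m\ge8$, let $T=\{-m,\dots,m\}$.

**Proposition 6.** *There is an absolute constant $\kappa\in(0,1)$ such that, for every $m\ge8$, there are signed measures $f,f_1,f_{-1}$ on $T$ with the following properties. For every polynomial $p$ of degree at most $\kappa m$ and for $u=\pm1$,*
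$$\sum_tf(t)p(t)=\tfrac12p(0)+\tfrac12p(4)-p(2),\qquad\sum_t(1+|t|)|f(t)|\le\eta,$$
$$\sum_tf_u(t)p(t)=p(u-1)-p(u+1),\qquad\sum_t|f_u(t)|\le\eta.$$

We use these to define two laws $\nu_+,\nu_-$ of a pair $(t,y)$. Superscripts $\pm$ denote positive and negative parts.

**Logistic loss.** Set $\gamma=5$. The label $y$ is a uniform sign independent of $t$. The laws of $t$ under $\nu_+$ and $\nu_-$ are, respectively,
$$\frac{\frac12\delta_0+\frac12\delta_4+f^-}{Z}\qquad\text{and}\qquad\frac{\delta_2+f^+}{Z}.$$

**Absolute loss.** The scale $\gamma>0$ is chosen later. Set
$$\nu_\pm=\frac1{2Z}\sum_{u=\pm1}\Big[(\delta_{u\mp1}+f_u^{\mp})\otimes\delta_{\gamma u}+\sum_t|f_u(t)|\,\delta_{(t,\gamma t)}\Big].$$

In each case the normalizer $Z\le1+2\eta$ is the same for both laws, because the signed measures have total mass zero. Terms involving $f$ or $f_u$ form the *background*, and the other terms form the *main part*. Proposition 6 gives
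$$\mathbb E_{\nu_+}[p(t)\psi(y)]=\mathbb E_{\nu_-}[p(t)\psi(y)]\quad\text{for all }\psi\text{ and all }p\text{ with }\deg p\le\kappa m.\tag{3}$$

**Features.** There are $2mG$ *sum features*, divided into $G$ groups of size $2m$ by a uniformly random partition $\Pi$. There is also one *flag feature* for each *cell* $(g,i)\in[G]\times[m^2]$. Groups $g\le G_0$, and their cells, are *active*. Each active cell has an independent uniform secret sign $\sigma_{g,i}$.

Given $\Pi$ and the signs, a record is generated as follows.

1. Draw a uniform cell $(g,i)$ and a uniform sign $\xi$.
2. If the cell is active, draw $(t,y)\sim\nu_{\sigma_{g,i}\xi}$. Otherwise take $t=0$ and a uniform sign $y$. Inactive cells are used only for the logistic loss.
3. Draw $\mathbf z$ uniformly from the vectors in $\{\pm1\}^{2m}$ whose entries sum to $2t$.
4. Let $\tilde{\mathbf x}$ equal $\mathbf z/(2\sqrt m)$ on group $g$, $\xi/\sqrt2$ at flag $(g,i)$, and zero elsewhere. Set $\mathbf x=y\tilde{\mathbf x}$ in active logistic cells, and $\mathbf x=\tilde{\mathbf x}$ in all other cases.

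Then $\|\mathbf x\|_2=1$. The importances are $1/(4mG)$ for sum features and $1/(2m^2G)$ for flags, so they reveal neither $\Pi$ nor the signs.

**Comparator.** Let $\mathbf w^*$ have weight $\gamma\sqrt m$ on the sum features of active groups, weight $\sqrt2\gamma\sigma_{g,i}$ on active flags, and zero elsewhere. In an active cell,
$$\mathbf w^{*\top}\tilde{\mathbf x}=\gamma(t+\sigma_{g,i}\xi),\qquad\text{and}\qquad\|\mathbf w^*\|_2^2=4\gamma^2m^2G_0.\tag{4}$$

### 4.2 Performance of Arbitrary Schemes

Call a group *exposed* if some block contains more than $\kappa m$ of its sum features. Put $\Delta=\log2$ for the logistic loss and $\Delta=\gamma$ for the absolute loss.

**Proposition 7.** *Suppose that $4\gamma^2m^2G_0\le B^2$, that $N\le Gm^2/100$, and that each active group is exposed with probability at most $1/100$. Then the scheme's expected excess risk, averaged over $\Pi$ and the signs, is at least $\Delta G_0/(7G)$.*

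Choosing the parameters gives the main lower bound.

**Theorem 8.** *Let $2\le K\le e^s$. For every $B>0$,*
$$\mathcal R_{\rm abs}\ge\frac{cB}{\sqrt{s\log K+N}}.$$
*If also $B\ge80$ and $K\le e^B$, then*
$$\mathcal R_{\log}\ge c\min\Big\{1,\frac{B^2}{s\log K+N}\Big\}.$$
*Both bounds hold in every fixed dimension $d\ge C(s\log K+N)$.*

The zero predictor has excess logistic risk at most $\log2$. Risk minimization on $n_t$ complete records has excess absolute risk $O(B/\sqrt{n_t})$ by the standard Rademacher bound. Combining these facts with Theorems 4 and 8 gives the tight rates.

**Corollary 9.** *Under the respective assumptions of Theorem 8, if $N=O(s\log K)$, then*
$$\mathcal R_{\log}=\Theta\Big(\min\Big\{1,\frac{B^2}{s\log K}\Big\}\Big),\qquad\mathcal R_{\rm abs}=\Theta\Big(\frac{B}{\sqrt{s\log K}}\Big).$$
*If $\epsilon_t=\infty$, then $\mathcal R_{\rm abs}=\Theta(B/\sqrt{s\log K+n_t})$ for every $n_t$.*

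Guo et al. use equal disjoint blocks, so $s=d/K$. For that choice, the dimension requirement of Theorem 8 holds once $K$ exceeds an absolute constant and $N\le cd$. Our constants are large, and we make no claim about their experimental setting $K=5$.

Richer importance scores do not help on the instances with $G_0=G$. There, neither the laws of the pairs $(x_j,y)$ nor the magnitudes $|w_j^*|$ depend on $\Pi$ or the signs. This covers the absolute loss in all cases, and the logistic loss when $s\log K+N\le cB^2$.

### 4.3 Compared Splitting Rules

**Random and sorted partitions.** These two natural rules can be far from the optimal rate.

**Proposition 10.** *Let $m$ be sufficiently large, $B=10m$, $K=m^2+2m$ and $N\le m^2/100$. For any $s$, split $d=Ks$ features into $K$ equal blocks, either uniformly at random or consecutively in order of importance, with ties broken by index. Every scheme using either rule has worst-case expected excess logistic risk at least $(\log2)/7$.*

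For the same $B$ and $K$, the bound of Theorem 4 tends to zero as $s$ grows.

**Adaptive blocks.** Now replace steps 1 and 2 of Definition 1 by access to $n_s$ i.i.d. source records. Before reading each record, the learner chooses at most $s$ features, using everything it has seen, including the target records. It observes those features and the label. For each fixed source dataset, its output must be $\epsilon_t$-private in the target records.

**Theorem 11.** *In this adaptive model, let $2\le n_s\le e^s$. The minimax excess absolute risk is at least $cB/\sqrt{s\log n_s+N}$. If $s\log n_s+N\le cB^2$, the minimax excess logistic risk is at least $(\log2)/7$.*

Without target data, excess absolute risk $\alpha$ therefore requires $\exp(\Omega(\min\{s,B^2/(s\alpha^2)\}))$ source records. For comparison, Hazan and Koren (2012) give a bound quasi-polynomial in $B/\alpha$ when the attribute budget is enforced only in expectation.

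## 5 Conclusion and Future Works

Feature splitting has an error floor that remains after the source's privacy noise and sampling error have vanished. In the ranges of Corollary 9, the floor is governed by $s\log K$. The best use of overlap and aggregation gains exactly a logarithmic factor in the effective block size.

We have not determined the logistic rate when $K>e^B$ or when $N\gg s\log K$. It also remains to find an efficient version of Algorithm 1 and the source sample size that it needs under privacy.

## Appendix: Proofs

### A.1 Proposition 2

**Step 1: a bounded analytic function.** For $|\lambda|<1$ and real $v$, define
$$\theta=\frac{1-\lambda}{1+\lambda},\qquad g(\lambda,v)=\frac{-iv}{1-i\theta v}.$$
We have $\operatorname{Re}\theta=(1-|\lambda|^2)/|1+\lambda|^2>0$. For $v\neq0$ we have $1/g=\theta+i/v$. Moreover,
$$|1-i\theta v|\ge|\theta|\operatorname{Re}(1/\theta)=\operatorname{Re}\theta/|\theta|,\qquad g+iv=\frac{\theta v^2}{1-i\theta v}.$$
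It follows that
$$\operatorname{Re}g\ge0,\qquad|g|\le\frac{\min\{1,|\theta v|\}}{\operatorname{Re}\theta},\qquad|g+iv|\le v^2\frac{|1-\lambda|^2}{1-|\lambda|^2}.\tag{5}$$

Put $H(\lambda)=\frac1M\sum_ag(\lambda,v_a)$ and $\Phi=e^{-rH}$. Then $\Phi$ is analytic in the unit disc and $|\Phi|\le1$. Since $z\mapsto e^{-z}$ is 1-Lipschitz on the closed right half-plane,
$$|\Phi(\lambda)-e^{ir\bar v}|\le rm_2\frac{|1-\lambda|^2}{1-|\lambda|^2}.\tag{6}$$

**Step 2: extrapolation.** Let $J(\tau)\propto(\sin(r\tau/2)/\sin(\tau/2))^4$ be the Jackson kernel, normalized to be a probability density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree less than $2r$, and $\int\tau^2J\le C/r^2$. Set $\rho=1-1/(2r)$. For $\Psi$ analytic in the unit disc, define
$$\Lambda(\Psi)=\int_{-\pi}^{\pi}\Psi(\rho e^{i\tau})J(\tau)\,d\tau.$$
We have $|1-\rho e^{i\tau}|^2\le(2r)^{-2}+\tau^2$ and $1-\rho^2\ge1/(2r)$. Hence (6) and $|\Phi|\le1$ give
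$$|\Lambda(\Phi)-e^{ir\bar v}|\le C\min\{1,m_2\}.\tag{7}$$
The functional $\Lambda$ combines the Taylor coefficients of order less than $2r$, with weights of modulus at most 1. Cauchy's estimates therefore give
$$|\Lambda(\Psi)|\le4^r\max_{|\lambda|=1/2}|\Psi(\lambda)|.\tag{8}$$

**Step 3: few subsets.** Set $D=13r$ and $\delta=e^{-3r}16^{-r}$. We claim that there is a list $\mathcal T$ of at most $C^r$ tuples in $[M]^D$ such that
$$\Big|\frac1{|\mathcal T|}\sum_{\mathbf a\in\mathcal T}\prod_{l=1}^n\chi(a_l)-\Big(\frac1M\sum_a\chi(a)\Big)^n\Big|\le\delta\tag{9}$$
for every $n\le D$ and every function $\chi$ from $[M]$ to the closed unit disc. This is the usual probabilistic construction for product tests (Even et al. 1992).

To see it, round the values of $\chi$ to a $\delta/(4D)$-net of the disc. This changes each of the two terms by at most $\delta/4$ and leaves at most $(CD/\delta)^{2M}$ functions. By Hoeffding's inequality and a union bound, $O(\delta^{-2}M\log(D/\delta))\le C^r$ independent uniform tuples achieve error $\delta/2$ for all rounded functions and all $n$, with positive probability.

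Let $\mathcal A_r$ consist of the singletons and the sets of entries of these tuples. Define
$$\Psi(\lambda)=1-rH(\lambda)+\sum_{n=2}^D\frac{(-r)^n}{n!}\frac1{|\mathcal T|}\sum_{\mathbf a\in\mathcal T}\prod_{l=1}^ng(\lambda,v_{a_l}).$$
By linearity, $\Lambda(\Psi)$ has the required form $\sum_AF_A(\mathbf v_A)$.

Put $\beta=\min\{1,\max_a|v_a|\}$, so that $\beta^2\le r^2\min\{1,m_2\}$. On $|\lambda|=1/2$ we have $\operatorname{Re}\theta\ge1/3$ and $|\theta|/\operatorname{Re}\theta\le5/3$. Thus (5) gives $|g(\lambda,v_a)|\le3\beta$. On this circle, (9) yields
$$|\Psi-\Phi|\le\delta\sum_{n=2}^D\frac{(3r\beta)^n}{n!}+\sum_{n>D}\frac{(3r\beta)^n}{n!}\le\beta^2\big(\delta e^{3r}+2^{-D}e^{6r}\big)\le2\beta^216^{-r}.$$
By (8), $|\Lambda(\Psi)-\Lambda(\Phi)|\le2\beta^24^{-r}\le2\min\{1,m_2\}$. Together with (7), this proves the proposition. ∎

### A.2 Proposition 3

Write $\mathbb E$ and $\mathbb E'$ for the two expectations. First condition on $y$, whose law is common to both. The singletons in $\mathcal A_r$ ensure that $\mathbb E\bar U=\mathbb E'\bar U$ and $\mathbb EW=\mathbb E'W$.

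Apply Proposition 2 with $v_a=\omega(U_a-U_0)/r$ and multiply by $e^{i\omega U_0}$. Each term $e^{i\omega U_0}F_A(\mathbf v_A)$ has the same expectation under both distributions. By concavity of $\min\{1,\cdot\}$,
$$|\mathbb Ee^{i\omega\bar U}-\mathbb E'e^{i\omega\bar U}|\le C\min\{1,\omega^2\,\mathbb EW/r^2\}.\tag{10}$$

For the logistic loss, use the identity
$$\phi(t,y)=\log2-\frac{yt}2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega.$$
It follows by integrating twice the standard transform $\int_0^\infty\frac{\omega\cos\omega t}{\sinh\pi\omega}\,d\omega=\frac14\operatorname{sech}^2(t/2)$. Since $\int_0^\infty\omega/\sinh(\pi\omega)\,d\omega=1/4$, inequality (10) bounds the risk difference by $C\,\mathbb EW/r^2$.

For the Lipschitz case, use
$$|t-b|=\frac2\pi\int_0^\infty\frac{1-\cos\omega(t-b)}{\omega^2}\,d\omega.$$
By (10), the two expectations of $|\bar U-b|$ differ by at most $C\sqrt{\mathbb EW}/r$, uniformly in $b$. On a bounded interval, a convex 1-Lipschitz function is an affine function plus $\int|t-b|\,d\mu(b)$, where $\mu$ is a positive measure of mass at most 1. The same bound therefore holds for the loss.

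Finally, average over $y$, using Jensen's inequality for the square root. ∎

### A.3 Theorem 4

If $r=0$, then $K<C_0$ or $\log K\le s\le13$. In either case $\log K$ is bounded, and Section 3.1 proves the claim.

Otherwise there are at most $C_0^r\le K$ blocks, each of size at most $(13r+1)\ell\le s$. Also $r\ge c\log K$ and $\ell\ge s/(28r)$, so $\ell r^2\ge cs\log K$.

Let $\mathbf w^*$ be an optimal comparator. The choice $\mathbf w_a^\circ=\mathbf w_{I_a}$ is feasible in step 5. Denote its average by $\bar{\mathbf w}^\circ$ and its penalty by $\operatorname{pen}^\circ$. Proposition 3 applies to $P$ and $Q$ for every feasible choice, so the output satisfies
$$L_P(\bar{\mathbf w})\le L_Q(\bar{\mathbf w})+\operatorname{pen}\le L_Q(\bar{\mathbf w}^\circ)+\operatorname{pen}^\circ\le L_P(\bar{\mathbf w}^\circ)+2\operatorname{pen}^\circ.\tag{11}$$

Now average over the chunks. By (1), the mean of $W$ for this choice is at most $2B^2/\ell$. The prediction $\bar{\mathbf w}^{\circ\top}\mathbf x$ is unbiased for $\mathbf w^{*\top}\mathbf x$, with mean squared error at most $B^2/(\ell r^2)$. The expected right side of (11) thus exceeds $L_P(\mathbf w^*)$ by at most $CB^2/(\ell r^2)$ for the logistic loss, and by at most $CB/\sqrt{\ell r^2}$ in the Lipschitz case. ∎

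### A.4 Proposition 5

For each block, form a histogram of $(\mathbf x_{S_k},y)$ with at most $n_s^{1/4}$ bins, whose diameters tend to zero. Add Laplace noise of scale $2K/\epsilon_s$ to every count. Each histogram has $\ell_1$-sensitivity 2, so the whole release is $\epsilon_s$-private. After clipping and normalization, the histograms converge in probability to the true block laws in Wasserstein distance.

In step 4, choose $Q_{n_s}$ to minimize the largest Wasserstein distance between its block laws and these histograms. In step 5, compute the whole objective under $Q_{n_s}$. Since $P$ is a candidate in step 4, the block laws of $Q_{n_s}$ converge in probability to those of $P$.

Fix the chunks, and consider any sequence along which this convergence holds. The record space and the feasible set are compact. Along a further subsequence, $Q_{n_s}$ converges weakly to some $Q$ with the correct block laws, the objectives converge uniformly, and the minimizers converge to a minimizer for $Q$. That limit satisfies (11).

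The risks are bounded for fixed $d$ and $P$, so the bound passes to the limit superior of the expectations. The single-block case is identical, with no penalty. ∎

### A.5 Proposition 6

Set $\eta'=\eta/56$. We first show that, for sufficiently small $\kappa$, every polynomial $p$ of degree at most $\kappa m$ satisfies
$$|p(t+1)-p(t)|\le\eta'\max_T|p|\qquad(-2\le t\le3).\tag{12}$$

Normalize $\max_T|p|=1$, and suppose that two such consecutive values differ by more than $\eta'$. There is a polynomial $\Gamma:[-1,1]\to[0,1]$ of degree $O(\eta'^{-2})$ that is at most $1/3$ at the smaller value and at least $2/3$ at the larger. A Bernstein polynomial of the ramp between the two values will do.

Apply Proposition 1 to $\Gamma(p(|X|-m))$ on $\{0,1\}^{2m}$, where $|X|$ is the Hamming weight. The two relevant weights are within 4 of $m$, so $\deg p\ge c\eta'^2m$. Taking $\kappa<c\eta'^2$ proves (12).

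By (12), the functional $p\mapsto p(u-1)-p(u+1)$ has norm at most $2\eta'$ with respect to $\max_T|p|$. The Hahn–Banach theorem gives $f_u$.

Next suppose that $|p(t)|\le1+|t|$ on $T$, and let $\tilde p(t)=(p(t)-p(2))/(t-2)$. For $t\in T\setminus\{2\}$,
$$|\tilde p(t)|\le\frac{4+|t|}{|t-2|}\le7.$$
By (12), $|\tilde p(2)|\le7+\eta'\max_T|\tilde p|$, so $\max_T|\tilde p|\le14$. Applying (12) four more times gives
$$\big|\tfrac12p(0)+\tfrac12p(4)-p(2)\big|=|\tilde p(4)-\tilde p(0)|\le56\eta'=\eta.$$
The Hahn–Banach theorem, now with the norm $\max_T|p(t)|/(1+|t|)$, gives $f$. ∎

### A.6 Proposition 7

**Step 1: the cost of a wrong sign.** Fix $\Pi$ and an active cell with sign $\sigma$. Let $\mu$ be the law of $\tilde{\mathbf x}$ in this cell when $t=0$ and the flag has a uniform sign $\zeta$. This law does not depend on any secret sign. Define
$$A_\sigma(h)=\begin{cases}\mathbb E_\mu\,\phi(h(\mathbf x),\sigma\zeta)&\text{for the logistic loss},\\ \mathbb E_\mu|h(\mathbf x)-\gamma\sigma\zeta|&\text{for the absolute loss}.\end{cases}$$
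In both cases $A_\pm\ge0$ and $A_++A_-\ge2\Delta$. We claim that, conditional on this cell,
$$\text{risk of }h-\text{risk of }\mathbf w^*\ \ge\ \tfrac15A_\sigma(h)-\tfrac1{50}\Delta.\tag{13}$$

*Logistic loss.* Consider the event that the record comes from the main part with $t=0$. It has probability $1/(4Z)\ge1/5$, and on it $\xi=\sigma$. The uniform law on balanced sign vectors is invariant under negation. Hence $\mathbf x\sim\mu$ on this event, with flag sign $\zeta=y\sigma$. The risk of $h$ is therefore at least $A_\sigma(h)/5$.

By (4), $\mathbf w^*$ has margin at least 5 on the main part. Its loss on the background is at most $6(1+|t|)$. Its risk is thus at most $e^{-5}+6\eta<(\log2)/50$.

*Absolute loss.* By (4), $\mathbf w^*$ predicts exactly on the main part. The main part with $t=0$ has probability $1/(2Z)\ge1/5$. On this event $\mathbf x\sim\mu$ and $y=\gamma\sigma\zeta$.

On the background, conditional on $\mathbf x$, at least half of the mass has label $\gamma t$. So $\gamma t$ is a conditional median, and hence an optimal prediction there. The prediction of $\mathbf w^*$ is within $\gamma$ of it. The background has mass at most $2\eta$, so $h$ gains at most $2\eta\gamma$ over $\mathbf w^*$ on it. This proves (13).

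In an inactive cell, the label is a uniform sign independent of $\mathbf x$. There $\mathbf w^*$ predicts zero, which is optimal.

**Step 2: the source hides the sign.** Given $t$, the probability that specified coordinates of $\mathbf z$ show a specified pattern with $a$ plus signs and $b$ minus signs is
$$\frac{(m+t)_a(m-t)_b}{(2m)_{a+b}},$$
where subscripts denote falling factorials. This is a polynomial in $t$ of degree $a+b$.

By (3), the joint law of $y$ and any set of at most $\kappa m$ coordinates of $\mathbf z$ is the same under $\nu_+$ and $\nu_-$. Conditioning on $\xi$, we conclude that flipping $\sigma_{g,i}$ changes no block law unless group $g$ is exposed.

**Step 3: the target rarely finds the sign.** Condition on the blocks, on $\Pi$ and on all other signs, and suppose that $g$ is not exposed. The cell has probability $1/(Gm^2)$. The target samples for the two values of $\sigma_{g,i}$ can therefore be coupled to differ in at most $n_t/(Gm^2)$ records in expectation.

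By privacy and the triangle inequality, the two laws of the output are within total variation $N/(Gm^2)\le1/100$. Integrate $A_++A_-\ge2\Delta$ against the minimum of these two laws. This shows that the average of $A_\sigma(h)$ over the sign and the output is at least $0.99\Delta$.

Allowing for exposure gives $\mathbb EA_\sigma(h)\ge0.98\Delta$. By (13), each active cell has expected conditional excess at least $\Delta/7$ over $\mathbf w^*$. Active cells have total probability $G_0/G$, and $\|\mathbf w^*\|_2\le B$ by (4). ∎

### A.7 Theorem 8

Set
$$m=\max\Big\{8,\Big\lfloor\frac{\log K}{10}\Big\rfloor\Big\},\qquad G=\Big\lceil\frac{e^{1+21/\kappa}s}{\kappa m}+\frac{100N}{m^2}\Big\rceil.$$
Then $(\log K)/20\le m\le12\log K\le12s$. Consequently,
$$100N\le Gm^2\le C(s\log K+N).\tag{14}$$

The blocks are independent of $\Pi$, because the importances do not depend on it. Put $j=\lfloor\kappa m\rfloor+1$. A fixed block contains at least $j$ sum features of a given group with probability at most
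$$\binom{2m}{j}\Big(\frac{s}{2mG}\Big)^j\le\Big(\frac{es}{\kappa mG}\Big)^j\le e^{-21m}.\tag{15}$$
The group is therefore exposed with probability at most $Ke^{-21m}\le e^{-m}<1/100$.

For the absolute loss, take $G_0=G$ and $\gamma=B/(2m\sqrt G)$. The labels have magnitude at most $\gamma m\le B$. Proposition 7 gives excess risk at least $\gamma/7$, and (14) finishes this case.

For the logistic loss, the assumptions imply $10m\le B$. Take $G_0=\min\{G,\lfloor B^2/(100m^2)\rfloor\}\ge1$. Then $4\gamma^2m^2G_0\le B^2$, and
$$\frac{G_0}{G}\ge\min\Big\{1,\frac{B^2}{200Gm^2}\Big\}.$$
Proposition 7 and (14) finish this case.

In both cases some fixed choice of $\Pi$ and the signs attains the average. The construction has $G(2m+m^2)\le C(s\log K+N)$ features, and zero features can be appended. ∎

### A.8 Proposition 10

Use the logistic construction with $G=G_0=1$. It has exactly $K$ features, and $\|\mathbf w^*\|_2=B$.

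For the sorted rule, replace each feature by $s$ consecutively indexed copies, each scaled by $1/\sqrt s$. This embedding is an isometry, and each block consists of the copies of one original feature. The scheme thus acts as a scheme with singleton blocks on the original distribution. The group is not exposed when $\kappa m\ge1$.

For the random rule, append zero features until $d=Ks$. With $j=\lfloor\kappa m\rfloor+1$, the exposure probability is at most
$$K\binom{2m}{j}K^{-j}\le4^mK^{1-\kappa m},$$
which is below $1/100$ for large $m$. Proposition 7 applies in both cases. ∎

### A.9 Theorem 11

Use the parameters of A.7 with $n_s$ in place of $K$, and take $G_0=G$. For the logistic loss, (14) and the assumption $s\log n_s+N\le cB^2$ ensure that $\|\mathbf w^*\|_2\le B$.

Modify the distribution by drawing a fresh partition $\Pi$ for every record. All sum features have the same weight, so the comparator is unchanged. Inequality (13) remains valid with $A_\sigma$ averaged over $\Pi$.

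Flip one sign, first in the source distribution and then in the target distribution. For any block chosen from the past, the next record's partition is independent of that block. By Step 2 of A.6 and (15), the two laws of the next observation are within total variation $e^{-21m}$. A sequential coupling shows that the source flip changes the output law by at most $n_se^{-21m}<1/100$.

For each fixed source dataset, the coupling in Step 3 of A.6 shows that the target flip changes the output law by at most $1/100$. Hence $\mathbb EA_\sigma(h)\ge0.98\Delta$, and (13) gives excess risk at least $\Delta/7$. ∎

## References

Acharya, J.; Sun, Z.; and Zhang, H. 2021. Differentially private Assouad, Fano, and Le Cam. In *ALT*.

Belovs, A.; Jeffery, S.; and Yolcu, D. 2024. Taming quantum time complexity. *Quantum*.

Ben-David, S., and Dichterman, E. 1998. Learning with restricted focus of attention. *Journal of Computer and System Sciences*.

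Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Bullins, B.; Hazan, E.; and Koren, T. 2016. The limits of learning with missing data. In *NIPS*.

Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.

Cesa-Bianchi, N.; Shalev-Shwartz, S.; and Shamir, O. 2011. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*.

Choudhury, J. R.; Verchand, K. A.; Samworth, R. J.; and Pananjady, A. 2026. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Dagan, Y., and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*.

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

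Even, G.; Goldreich, O.; Luby, M.; Nisan, N.; and Veličković, B. 1992. Approximations of general independent distributions. In *STOC*.

Guo, X.; Yao, Q.; Tu, W.; Chen, Y.; Dai, W.; and Yang, Q. 2018. Privacy-preserving transfer learning for knowledge sharing. arXiv:1811.09491.

Hazan, E., and Koren, T. 2012. Linear regression with limited observation. In *ICML*.

Kothari, R., and O'Donnell, R. 2023. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *SODA*.

Nayak, A., and Wu, F. 1999. The quantum query complexity of approximating the median and related statistics. In *STOC*. arXiv:quant-ph/9804066.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Sindhwani, V.; Niyogi, P.; and Belkin, M. 2005. A co-regularization approach to semi-supervised learning with multiple views. In *ICML Workshop on Learning with Multiple Views*.

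Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
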